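\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry,lmodern}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Cube-Root Bound on Sparse Pricing Rounds for Discrete Optimal Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse methods for the discrete optimal transport (OT) problem, such as column generation and Huber smoothing Newton methods, see the $m\times n$ cost matrix through pricing: they set a threshold for each entry and work with the entries that fall below it. Suppose that a pricing round may return at most $s$ entries, where $m+n\le s\le mn$. We give a randomized method that, for costs in $[0,1]$, finds an $\eps$-optimal plan in $\Ot((mn/s)^{1/3})$ rounds with high probability. The hidden factor is polylogarithmic in $m+n$ and $1/\eps$, and no nondegeneracy is assumed. In particular, $n\times n$ problems with polynomially bounded integer data are solved exactly in $\Ot(n^{1/3})$ rounds of $2n$ entries, which is below the $\Ot(\sqrt n)$ iteration bound of interior point methods. We count rounds and not arithmetic operations: between rounds, the method solves exactly a convex program built from the entries already seen. The result extends to the Wasserstein barycenter (WB) problem with fixed supports. It also gives a two-party protocol with shared randomness for maximum-weight bipartite matching with polynomially bounded integer weights, using $\Ot(n^{1/3})$ rounds of $O(n\log n)$ bits.
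\end{abstract}

\section{Introduction}\label{sec:intro}

We study the discrete optimal transport (OT) problem
\begin{equation}\label{eq:P}
\min_{X\in\R^{m\times n}}\ \ip{C}{X}\quad\text{s.t.}\quad Xe_n=a,\quad X^Te_m=b,\quad X\ge0,
\end{equation}
where $a$ and $b$ are probability vectors, $e_n$ is the vector of $n$ ones, and the entries of $C$ lie in $[0,1]$. With $y=(f;g)$ and $d=(a;b)$, its dual is
\begin{equation}\label{eq:D}
\max_{y\in\R^{m+n}}\ \ip{d}{y}\quad\text{s.t.}\quad z_{ij}(y):=C_{ij}-f_i-g_j\ge0\quad\text{for all }i,j.
\end{equation}

A vertex solution of \eqref{eq:P} has fewer than $m+n$ nonzero entries, and many solvers are designed around this fact \cite{GS,ZG,deblais}. Hou, Liang and Toh \cite{HLT} built it into a Newton method. They smooth the KKT system with the Huber function, which vanishes on the negative half-line. The cost matrix then enters their iteration only through the positive entries of $X+\sigma(fe_n^T+e_mg^T-C)$, where $X$ is an unconstrained iterate and $\sigma>0$. In other words, each evaluation sets a matrix $W$ of thresholds and uses only the entries with $C_{ij}<W_{ij}$. We call this operation \emph{pricing}. In their experiments, the method is faster than interior point methods (IPMs) but takes several times as many iterations. Their analysis gives no bound on the number of iterations or of active entries.

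The worst-case bounds for high accuracy come mainly from path following. A standard IPM needs $\Ot(\sqrt{mn})$ iterations, and a polynomial bound was recently obtained for a path-following smoothing Newton method \cite{DDLZ}. The weighted path of Lee and Sidford \cite{LS} needs $\Ot(\sqrt{m+n})$ iterations, and its Newton systems can be sparsified \cite{BLN}. For $m=n$ and polynomially bounded integer data, van den Brand, Song and Weng \cite{BSW} use $\Ot(\sqrt n)$ passes over the input and $\Ot(n^{3/2})$ space, even in the presence of capacities. Unweighted bipartite matching can be solved in $n^{3/4+o(1)}$ passes with $\Ot(n)$ space \cite{AJJST}. It can also be solved with $\Ot(n)$ queries in total, asked one after another \cite{BBEMN}; see \cite{Nisan} for a query model close to pricing. Methods that improve on the square root of the number of arcs for unit capacities \cite{Madry,KLS} do not reach $\sqrt n$ iterations on dense graphs, and the almost-linear time algorithm of \cite{CKL} takes a long sequence of small steps. Thus $\sqrt n$ is the smallest number of rounds known to us when each round conveys $\Ot(n)$ numbers about a dense cost matrix.

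For the Wasserstein barycenter (WB) problem with fixed supports, the flow algorithms are not available, since the problem is in general not a minimum-cost flow problem \cite{LHC}. With $N$ distributions, the bound of \cite{LS} is $\Ot(\sqrt{N(m+n)})$.

The question addressed here is the following. How many rounds of pricing does a method need if every round has to be about as sparse as the solution? The experiments of \cite{HLT} might suggest that sparsity must be paid for with extra iterations. We show that sparse pricing can instead go below the square-root bound.
\begin{itemize}
\item If each round returns at most $s$ entries, with $m+n\le s\le mn$, then $\Ot((mn/s)^{1/3})$ rounds suffice with high probability to find feasible solutions of \eqref{eq:P} and \eqref{eq:D} with duality gap at most $\eps$ (Theorem~\ref{thm:ot}). This is the cube root of the number of rounds needed to read $C$. For $s=m+n$, it is $\Ot(\min\{m,n\}^{1/3})$.
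\item For rational data with a polynomially bounded common denominator, the plan is exactly optimal. This gives a two-party protocol with $\Ot(n^{1/3})$ rounds for bipartite matching with polynomially bounded integer weights (Corollary~\ref{cor:matching}).
\item An $\eps$-optimal barycenter is found with high probability in $\Ot((N\min\{m,n\})^{1/3})$ rounds of $N(m+n)$ entries (Theorem~\ref{thm:wb}).
\end{itemize}
These results concern a new method, not the algorithm of \cite{HLT}, and they measure only access to $C$. Between rounds the method solves a convex program with semidefinite constraints, which we assume is done exactly. It keeps all the entries that it has seen, $\Ot(n^{4/3})$ of them when $m=n$ and $s=2n$. We claim no improvement in running time, and no streaming algorithm with linear memory.

The method follows the path of a bounded convex penalty with two parts. The first part is a Huber function of each row and each column. It ensures that both ends of an unseen arc have many known arcs of comparable reduced cost. The second part charges for pulling two large groups of nearby nodes apart. Together they prevent a long step from seriously violating an unseen constraint. The curvature of the Huber function also makes the active set change slowly, so that its entries need not be found again in every round.

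Several ingredients have well-known precedents. The damped step is the in--out step of stabilized column generation \cite{Wentges,BN}. Lists of nearest neighbors are used in the shortlist method \cite{GS} and to trade work for depth in graph search \cite{Spencer}. The multivariate Huber function appears in quadratically regularized OT \cite{BSR}, and embeddings that spread nodes apart are standard in graph partitioning \cite{ARV}. Our random thresholds draw on exponential shifts \cite{MPX,BBHK} and on constraint sampling \cite{Clarkson}. The way we extract a square root from convexity is in the spirit of \cite{SVV}. Finally, the passage from $\sqrt n$ to $n^{1/3}$ has an analogue for shortcut sets of directed graphs \cite{KP}.

In section~\ref{sec:preliminary} we define pricing rounds. Section~\ref{sec:method} presents the method and its analysis, and section~\ref{sec:wb} treats the WB problem. Section~\ref{sec:conclusions} concludes, and the appendix contains the proof of a probabilistic lemma.

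\section{Preliminary}\label{sec:preliminary}

We assume $m,n\ge2$ and $0<\eps\le1/2$. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Inequalities between arrays are entrywise, $\circ$ is the entrywise product, and $Q\succeq0$ means that $Q$ is symmetric positive semidefinite. The notation $\Ot(\cdot)$ hides a factor $\ln^{O(1)}((m+n)/\eps)$.

Let $V$ be the set of $m+n$ \emph{nodes}, that is, the rows and the columns. Let $E$ be the set of $mn$ \emph{arcs} $\alpha=(i,j)$, and let $E(u)$ be the set of arcs at the node $u$. We give each row the weight $\omega_u=1/m$ and each column the weight $\omega_u=1/n$, so that the total weight is $2$.

\subsection{Pricing rounds}

The method knows all the data except $C$. In a \emph{pricing round with budget $s$}, it submits a matrix $W\in\R^{m\times n}$ and receives the positions and values of the entries with $C_{ij}<W_{ij}$. If there are more than $s$ such entries, it receives an arbitrary subset of $s$ of them. Since $C\ge0$, an entry that is already known can be excluded by setting $W_{ij}=0$, and we always do so.

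A \emph{pricing call} is the same operation without a budget. We simulate a call by repeating rounds until one of them returns fewer than $s$ entries. Hence
\begin{equation}\label{eq:calls}
L\text{ calls that return }K\text{ entries in total take at most }L+K/s\text{ rounds.}
\end{equation}

\subsection{The dual problem with known side constraints}

To cover OT and WB problems at once, we work with
\begin{equation}\label{eq:general}
\max\{\ip{d}{y}\mid y\in Y,\ z_\alpha(y)\ge0\text{ for all }\alpha\in E\}
\end{equation}
under the following assumption.

\begin{assumption}\label{ass}
We have $C\ge0$ and $\|d\|_1\le2$. The set $Y\subseteq[-2,2]^{m+n}$ is closed, convex and known to the method, and it contains $y^0:=(0;-e_n)$.
\end{assumption}

\section{A Path-Following Method with Sparse Pricing}\label{sec:method}

\subsection{The Huber function of a vector}

For $\lambda>0$ and a finite vector $v$, define
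\begin{equation}\label{eq:huber}
h(\lambda,v):=\min_{\zeta\ge0}\Big\{\zeta+\frac1{2\lambda}\sum_l(v_l-\zeta)_+^2\Big\}.
\end{equation}
This is a smoothing of $\max\{0,v_1,v_2,\dots\}$. For a scalar $v$, it is the Huber function of \cite{HLT} with parameter $\lambda$. Differentiation shows that the minimum is attained at the \emph{level}
\[
\zeta(\lambda,v):=\min\Big\{\zeta\ge0\ \Big|\ \sum_l(v_l-\zeta)_+\le\lambda\Big\}.
\]
Let $x(\lambda,v)$ be the vector with entries $(v_l-\zeta(\lambda,v))_+$.

\begin{lemma}\label{lem:huber}
Fix $\lambda>0$ and omit it from the notation.
\begin{enumerate}
\item[(i)] The function $h$ is convex and nondecreasing. If all $v_l\le1$, then $0\le\zeta(v)\le h(v)\le1$. If $\zeta(v)>0$, then the entries of $x(v)$ sum to $\lambda$.
\item[(ii)] Deleting entries of $v$ increases neither $h(v)$ nor $\zeta(v)$. It changes neither of them if the deleted entries are at most $\zeta(v)$.
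\item[(iii)] If $\bar v\le(v+v')/2$, then
\[
\tfrac12\big(h(v)+h(v')\big)-h(\bar v)\ge\frac1{8\lambda}\|x(v)-x(v')\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The expression minimized in \eqref{eq:huber} is jointly convex in $(\zeta,v)$ and nondecreasing in $v$. The bound $h(v)\le1$ follows by taking $\zeta=1$. The function $\zeta\mapsto\sum_l(v_l-\zeta)_+$ is continuous, and strictly decreasing where it is positive. These facts give (i) and (ii).

For (iii), bound $h(\bar v)$ by taking $\zeta=(\zeta(v)+\zeta(v'))/2$ in \eqref{eq:huber}. Then $(\bar v_l-\zeta)_+\le(x_l+x_l')/2$, where $x=x(v)$ and $x'=x(v')$. It remains to note that $\frac12(x_l^2+x_l'^2)-\frac14(x_l+x_l')^2=\frac14(x_l-x_l')^2$.
\end{proof}

\subsection{The main algorithm}

The algorithm has one free parameter $\rho\in[1/(mn),1]$. Roughly, $\rho$ is the fraction of each row and column that is kept active. We make no attempt to optimize logarithmic factors, and set
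\begin{gather*}
R:=\lceil200+4\ln(m+n)\rceil,\qquad\beta:=R^{-3},\qquad\eta:=R^{-4},\qquad\theta:=R^{-9},\\
\Sigma:=\{2^{-\ell}/R\mid\ell=0,1,\dots,\lceil\log_2(1/\eps)\rceil\},\qquad\nu:=R\,|\Sigma|,\qquad\bar t:=4\nu/\eps.
\end{gather*}
The elements of $\Sigma$ are called \emph{scales}. The smallest scale satisfies $\sigma_{\min}\le\eps/R$.

Draw independent standard exponential variables $\xi_\alpha$, $\alpha\in E$, conditioned on all of them being at most $R$. This is the only randomness in the method. Put $\beta_\alpha:=2\beta-\eta\xi_\alpha\in[\beta,2\beta]$, and define the convex functions
\[
v^\sigma_\alpha(y):=\exp(-z_\alpha(y)/\sigma)-\beta_\alpha,\qquad\alpha\in E,\ \sigma\in\Sigma.
\]
At each scale we also use a matrix from the compact convex set
\[
\cQ:=\{Q\in\R^{V\times V}\mid Q\succeq0,\ Q\ge0,\ Q_{uu}=1\text{ for all }u\}.
\]
Such a matrix is the Gram matrix of unit vectors attached to the nodes. The convex function
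\[
G(Q):=\sum_{u\in V}\omega_u\ln\frac{Z_u(Q)}{\omega_u\exp(R)},\qquad Z_u(Q):=\sum_{u'\in V}\omega_{u'}\exp(RQ_{uu'}),
\]
is small when these vectors are spread apart. Since $\omega_u\exp(R)\le Z_u(Q)\le2\exp(R)$, we have $0\le G\le2\ln(2(m+n))$ on $\cQ$.

An iterate has the form $w=(y,(Q^\sigma)_{\sigma\in\Sigma})$. For a set $H\subseteq E$ of known arcs, define
\begin{align*}
\cF_H&:=\{w\mid y\in Y,\ Q^\sigma\in\cQ,\ v^\sigma_{ij}(y)\le Q^\sigma_{ij}\text{ for all }(i,j)\in H,\ \sigma\in\Sigma\},\\
P_H(w)&:=\sum_{\sigma\in\Sigma}\Big[G(Q^\sigma)+\sum_{u\in V}\omega_u\,h\big(\lambda_u,(v^\sigma_\alpha(y))_{\alpha\in H\cap E(u)}\big)\Big],\qquad\lambda_u:=\rho\,|E(u)|.
\end{align*}
The \emph{master problem} minimizes
\[
\Psi_H(t,w):=-t\ip{d}{y}+P_H(w)
\]
over $w\in\cF_H$. We write $\gap_H(t,w):=\Psi_H(t,w)-\min_{\cF_H}\Psi_H(t,\cdot)$.

The master problem has a continuous convex objective and a compact convex feasible set, and it involves only the entries of $C$ in $H$. As $H$ grows, $\cF_H$ shrinks and $P_H$ increases. Lemma~\ref{lem:huber}(i) gives $0\le P_H\le\nu$ on $\cF_H$. Therefore, for $w,w'\in\cF_H$,
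\begin{equation}\label{eq:objective}
\gap_H(t,w)\le\rho\quad\Longrightarrow\quad t\ip{d}{y'-y}\le\nu+\rho\le2\nu.
\end{equation}

For $w\in\cF_E$, let $\zeta^\sigma_u(y)\in[0,1]$ be the level, with parameter $\lambda_u$, of the full vector $(v^\sigma_\alpha(y))_{\alpha\in E(u)}$. The set of \emph{nearly active} arcs is
\[
\cA(w):=\big\{(i,j)\ \big|\ v^\sigma_{ij}(y)>\min\{Q^\sigma_{ij},\zeta^\sigma_i(y),\zeta^\sigma_j(y)\}-\eta\text{ for some }\sigma\in\Sigma\big\}.
\]
By Lemma~\ref{lem:huber}(ii),
\begin{equation}\label{eq:exact}
H\supseteq\cA(w)\quad\Longrightarrow\quad P_H(w)=P_E(w).
\end{equation}

\begin{algorithm}[ht]
\caption{Path following with sparse pricing}\label{alg}
\begin{algorithmic}[1]
\Require $\eps$ and $\rho$. Draw $\xi$. Set $H=\emptyset$, $t_0=0$ and $w^0=(y^0,(I)_{\sigma\in\Sigma})$.
\For{$k=0,1,\dots$}
\State Replace $H$ by $H\cup\cA(w^k)$, using the pricing calls of Lemma~\ref{lem:pricing};
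\If{$\gap_H(\bar t,w^k)\le\rho$}
\State Output $y^k$ and $H$, and stop;
\EndIf
\State Find $t_{k+1}\in(t_k,\bar t)$ with $\gap_H(t_{k+1},w^k)=\rho$;
\State Let $w'$ minimize $\Psi_H(t_{k+1},\cdot)$ over $\cF_H$, and set $w^{k+1}=w^k+\theta(w'-w^k)$;
\EndFor
\end{algorithmic}
\end{algorithm}

The method is stated in Algorithm~\ref{alg}. The levels that define $\cA(w)$ depend on unknown entries, so we first explain how the pricing step is carried out.

\begin{lemma}\label{lem:pricing}
Given $w\in\cF_E$ and the entries in $H$, the entries in $\cA(w)\setminus H$ can be found with $R^4+1$ pricing calls that return no other entries.
\end{lemma}
\begin{proof}
For call $r=0,1,\dots,R^4$, let $\hat\zeta^\sigma_u$ be the larger of $1-r\eta$ and the level of the currently known entries at $u$. For each unknown arc, submit
\[
W_{ij}=f_i+g_j+\max_{\sigma\in\Sigma}\Big\{-\sigma\ln\big(\beta_{ij}-\eta+\min\{Q^\sigma_{ij},\hat\zeta^\sigma_i,\hat\zeta^\sigma_j\}\big)\Big\}.
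\]
The logarithm is defined because $\beta_{ij}>\eta$. The call returns exactly the unknown arcs with $v^\sigma_{ij}(y)>\min\{Q^\sigma_{ij},\hat\zeta^\sigma_i,\hat\zeta^\sigma_j\}-\eta$ for some $\sigma$.

Fix $u$ and $\sigma$, and write $\zeta=\zeta_u^\sigma(y)$. We claim that $\hat\zeta^\sigma_u\ge\zeta$ in every call. This is clear for $r=0$. After call $r$, every entry at $u$ exceeding $\hat\zeta^\sigma_u-\eta$ is known. If $\zeta\ge\hat\zeta^\sigma_u-\eta$, the level of the known entries is now $\zeta$, by Lemma~\ref{lem:huber}(ii). Otherwise $\hat\zeta^\sigma_u=1-r\eta$, because the level of the known entries never exceeds $\zeta$, and so $\zeta<1-(r+1)\eta$. In both cases the claim holds for call $r+1$.

Thus only arcs of $\cA(w)$ are returned. In the last call $1-r\eta=0$, so $\hat\zeta^\sigma_u=\zeta$ and all remaining arcs of $\cA(w)$ are returned.
\end{proof}

\subsection{Convergence properties of Algorithm~\ref{alg}}

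The central fact is that the minimizer of the master problem cannot lower the reduced cost of an unseen arc by much, although that arc does not appear in the master problem.

\begin{lemma}\label{lem:safe}
Let $w\in\cF_E$, $H\supseteq\cA(w)$ and $\gap_H(t,w)\le\rho$. Let $w'$ minimize $\Psi_H(t,\cdot)$ over $\cF_H$. If $(i,j)\notin H$ and $\sigma\in\Sigma$ satisfy $z_{ij}(y)\le\beta\sigma$, then
\[
z_{ij}(y')\ge z_{ij}(y)-6\sigma.
\]
\end{lemma}
\begin{proof}
We drop the superscript $\sigma$. Put $p_u=f'_u-f_u$ for a row and $p_u=g_u-g'_u$ for a column. Then $z_{kl}(y)-z_{kl}(y')=p_k-p_l$ for every arc $(k,l)$. We must show that $p_i-p_j\le6\sigma$.

\emph{Step 1: an improved midpoint.} Define $S_{uu'}:=\sech((p_u-p_{u'})/(2\sigma))$. The function $\sech$ is the characteristic function of the probability density $\frac12\sech(\pi x/2)$, so $S\succeq0$. Hence $S\in\cQ$. Let $\bar w=(w+w')/2$. By the Schur product theorem, $\widetilde Q:=\bar Q\circ S$ belongs to $\cQ$. For $(k,l)\in H$, the feasibility of $w$ and $w'$ gives
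\[
\bar Q_{kl}\ge\tfrac12\big(v_{kl}(y)+v_{kl}(y')\big)=\exp(-z_{kl}(\bar y)/\sigma)/S_{kl}-\beta_{kl}.
\]
Multiplying by $S_{kl}\in(0,1]$ yields $\widetilde Q_{kl}\ge v_{kl}(\bar y)$. Replacing $\bar Q$ by $\widetilde Q$ at this one scale therefore turns $\bar w$ into another point $\widetilde w\in\cF_H$. Since $w'$ is optimal,
\[
\tfrac12\big(\Psi_H(t,w)+\Psi_H(t,w')\big)-\Psi_H(t,\widetilde w)\le\rho/2.
\]
By convexity, all the other terms of $\Psi_H$ contribute nonnegatively to the left side. Thus
\begin{equation}\label{eq:Ggap}
\tfrac12\big(G(Q)+G(Q')\big)-G(\widetilde Q)\le\rho/2.
\end{equation}

\emph{Step 2: few nodes move away from their surroundings.} For each node $u$, define a probability distribution $\pi_u$ on $V$ and a number $\delta_u\in[0,1)$ by
\[
\pi_u(u'):=\frac{\omega_{u'}\exp(RQ_{uu'})}{Z_u(Q)},\qquad
\delta_u:=\sum_{u'}\pi_u(u')\Big[1-\exp\big(-RQ_{uu'}(1-S_{uu'})\big)\Big].
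\]
We have $\widetilde Q\le\frac12(Q\circ S+Q')$ entrywise. The Cauchy--Schwarz inequality gives
\[
Z_u(\widetilde Q)^2\le Z_u(Q\circ S)\,Z_u(Q')=(1-\delta_u)\,Z_u(Q)\,Z_u(Q').
\]
Take logarithms and use $-\ln(1-\delta_u)\ge\delta_u$. Together with \eqref{eq:Ggap}, this shows that
\begin{equation}\label{eq:delta}
\sum_{u\in V}\omega_u\delta_u\le\rho.
\end{equation}

\emph{Step 3: both ends of the arc have many known neighbors.} We have $v_{ij}(y)\ge1-3\beta$. Since $(i,j)\notin\cA(w)$, each of $Q_{ij}$, $\zeta_i(y)$ and $\zeta_j(y)$ is at least $1-3\beta$. Consider the set of columns and the set of rows
\[
U_+:=\{l\mid v_{il}(y)>\zeta_i(y)\},\qquad U_-:=\{k\mid v_{kj}(y)>\zeta_j(y)\}.
\]
By Lemma~\ref{lem:huber}(i), the numbers $v_{il}(y)-\zeta_i(y)$ with $l\in U_+$ sum to $\rho n$. Each of them is at most $3\beta$. The same argument applies to column $j$, and so
\begin{equation}\label{eq:weights}
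\sum_{u\in U_+}\omega_u\ge\frac{\rho}{3\beta},\qquad\sum_{u\in U_-}\omega_u\ge\frac{\rho}{3\beta}.
\end{equation}
For $l\in U_+$, the arc $(i,l)$ belongs to $\cA(w)\subseteq H$. Hence $v_{il}(y')\le1$, while $v_{il}(y)\ge1-3\beta$. This gives $\exp((p_i-p_l)/\sigma)\le(1+2\beta)/(1-3\beta)\le2$. Arguing likewise for $U_-$, we obtain
\begin{equation}\label{eq:push}
p_u\ge p_i-\sigma\quad(u\in U_+),\qquad p_u\le p_j+\sigma\quad(u\in U_-).
\end{equation}

Write $Q$ as the Gram matrix of unit vectors $\chi_u$. The entry of $Q$ is at least $1-3\beta$ on $(i,j)$, on the arcs from $i$ to $U_+$, and on the arcs from $U_-$ to $j$. Each of these arcs thus joins two vectors at distance at most $\sqrt{6\beta}$. For $u\in U_+\cup U_-$ and any $u'$, it follows that $|Q_{uu'}-Q_{iu'}|\le\|\chi_u-\chi_i\|\le2\sqrt{6\beta}$. Therefore
\begin{equation}\label{eq:overlap}
\pi_u(u')\ge\exp(-4R\sqrt{6\beta})\,\pi_i(u')\ge\tfrac12\pi_i(u'),
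\end{equation}
because $4R\sqrt{6\beta}=4\sqrt{6/R}<\ln2$ for $R\ge200$.

\emph{Step 4: conclusion.} Suppose that $p_i-p_j>6\sigma$, and let $\tau=(p_i+p_j)/2$. One of the sets $\{u'\mid p_{u'}\le\tau\}$ and $\{u'\mid p_{u'}>\tau\}$ has $\pi_i$-probability at least $1/2$. Call it $V_0$, and put $U=U_+$ in the first case and $U=U_-$ in the second.

Let $u\in U$. By \eqref{eq:push}, every $u'\in V_0$ satisfies $|p_u-p_{u'}|>2\sigma$, so $S_{uu'}\le\sech(1)<2/3$. By \eqref{eq:overlap}, $\pi_u(V_0)\ge1/4$. Moreover,
\[
\pi_u\big(\{u'\mid Q_{uu'}<1/2\}\big)\le\frac{2\exp(R/2)}{\omega_u\exp(R)}\le\frac18.
\]
Hence $\delta_u\ge\frac18(1-\exp(-R/6))\ge\frac1{16}$ for all $u\in U$. Now \eqref{eq:weights} gives $\sum_u\omega_u\delta_u\ge\rho/(48\beta)>\rho$, which contradicts \eqref{eq:delta}.
\end{proof}

It follows that the damped step is as good for the full problem as the master problem predicts.

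\begin{lemma}\label{lem:step}
Let $w$, $H$, $t$ and $w'$ be as in Lemma~\ref{lem:safe}, and let $w^+=w+\theta(w'-w)$. Then $w^+\in\cF_E$ and
\[
\Psi_E(t,w^+)\le(1-\theta)\Psi_H(t,w)+\theta\,\Psi_H(t,w').
\]
\end{lemma}
\begin{proof}
Let $(i,j)\notin H$, and write $z$, $z'$ and $z^+$ for its reduced costs at $y$, $y'$ and $y^+$. We first show that
\begin{equation}\label{eq:change}
v^\sigma_{ij}(y^+)\le v^\sigma_{ij}(y)+\kappa\quad\text{for all }\sigma\in\Sigma,\qquad\text{where }\kappa:=8R\theta/\beta=8R^{-5}.
\end{equation}

Suppose that $z\le\beta\sigma_{\min}$. Lemma~\ref{lem:safe} gives $z^+\ge z-6\theta\sigma_{\min}$. Since $w\in\cF_E$, we have $\exp(-z/\sigma)\le2$. Thus $v_{ij}^\sigma$ increases by at most $2(\exp(6\theta)-1)\le\kappa$.

Suppose next that $z>\beta\sigma_{\min}$. If $z\le\beta/R$, the smallest scale that is at least $z/\beta$ is less than $2z/\beta$. Applying Lemma~\ref{lem:safe} at that scale gives $z-z'\le12z/\beta$. If $z>\beta/R$, then $Y\subseteq[-2,2]^{m+n}$ gives $z-z'\le8\le8Rz/\beta$. In both cases $z^+\ge(1-\kappa)z$. For $x\ge0$ we have
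\[
\exp(-(1-\kappa)x)-\exp(-x)\le\kappa x\exp(-(1-\kappa)x)\le\kappa.
\]
Taking $x=z/\sigma$ completes the proof of \eqref{eq:change}.

Since $(i,j)\notin\cA(w)$ and $\kappa+\theta\le\eta$, and since the minimum below is at most $1$, we get
\begin{equation}\label{eq:inactive}
v^\sigma_{ij}(y^+)\le(1-\theta)\min\{Q^\sigma_{ij},\zeta^\sigma_i(y),\zeta^\sigma_j(y)\}.
\end{equation}
The matrices in $w'$ are nonnegative, so $w^+$ satisfies the constraints of the arc $(i,j)$. It satisfies the constraints of $H$ by convexity. Hence $w^+\in\cF_E$.

To bound the Huber term of $P_E(w^+)$ at $u$ and $\sigma$, take $\zeta=(1-\theta)\zeta^\sigma_u(y)+\theta\zeta'$ in \eqref{eq:huber}, where $\zeta'\ge0$ attains the minimum for the corresponding term of $P_H(w')$. By \eqref{eq:inactive}, the arcs outside $H$ contribute zero. The remaining expression is jointly convex in $(\zeta,y)$, and $\zeta^\sigma_u(y)$ attains the minimum for $P_H(w)$ by Lemma~\ref{lem:huber}(ii). The term is therefore at most the convex combination of the corresponding terms of $P_H(w)$ and $P_H(w')$. Convexity of $G$ finishes the proof.
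\end{proof}

We can now bound the number of iterations. Only the convexity and the range of the penalty are needed for this.

\begin{lemma}\label{lem:iterations}
Algorithm~\ref{alg} is well defined, all its iterates belong to $\cF_E$, and it stops at an index $T\le T_0$, where
\[
T_0:=\Big\lceil1+\frac1\theta\sqrt{\frac{2\nu}{\rho}}\,\ln\frac{324\,\nu}{\eps^2\theta^2\rho}\Big\rceil=\Ot(\rho^{-1/2}).
\]
\end{lemma}
\begin{proof}
We show by induction that $w^k\in\cF_E$ and that, after the pricing step of iteration $k$,
\begin{equation}\label{eq:invariant}
\gap_H(t_k,w^k)\le(1-\theta)\rho.
\end{equation}
At $y^0$ all reduced costs are at least $1$, so $v^\sigma_\alpha(y^0)\le\exp(-R)-\beta<0$. Hence $w^0\in\cF_E$ and all Huber terms vanish. The identity matrix minimizes $G$ on $\cQ$, because $G$ is entrywise nondecreasing. Thus $\gap_H(0,w^0)=0$.

Suppose that \eqref{eq:invariant} holds and the algorithm does not stop. The gap is continuous in $t$, so $t_{k+1}$ exists. Lemma~\ref{lem:step} gives $w^{k+1}\in\cF_E$ and
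\begin{equation}\label{eq:newvalue}
\Psi_E(t_{k+1},w^{k+1})\le\min_{\cF_H}\Psi_H(t_{k+1},\cdot)+(1-\theta)\rho.
\end{equation}
Enlarging $H$ cannot decrease this minimum, and $\Psi_H\le\Psi_E$ for every $H$. This proves \eqref{eq:invariant} for $k+1$.

To measure progress, let
\[
\gamma_k:=\eps+\max_{w\in\cF_E}\ip{d}{y}-\ip{d}{y^k}\in[\eps,9].
\]
By \eqref{eq:objective}, $t_{k+1}\gamma_k\le\bar t\eps+2\nu=6\nu$. The choice of $t_{k+1}$ and \eqref{eq:invariant} imply
\begin{align*}
\rho&=\Psi_H(t_k,w^k)-\Psi_H(t_k,w')+(t_{k+1}-t_k)\ip{d}{y'-y^k}\\
&\le(1-\theta)\rho+(t_{k+1}-t_k)(\gamma_k-\gamma_{k+1})/\theta.
\end{align*}
Hence $(t_{k+1}-t_k)(\gamma_k-\gamma_{k+1})\ge\theta^2\rho$. For $k=0$ this gives $t_1\ge\theta^2\rho/9$. For $k\ge1$, the inequality of arithmetic and geometric means gives
\[
\ln\frac{t_{k+1}/\gamma_{k+1}}{t_k/\gamma_k}\ge\Big(1-\frac{t_k}{t_{k+1}}\Big)+\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)\ge2\sqrt{\frac{\theta^2\rho}{6\nu}}\ge\theta\sqrt{\frac{\rho}{2\nu}}.
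\]
Finally, $t_1/\gamma_1\ge\theta^2\rho/81$, while $t_k/\gamma_k\le4\nu/\eps^2$ for all $k$. The bound on $T$ follows.
\end{proof}

It remains to count the entries returned. Bounding each iteration separately would multiply the size of the active set by $T$, and would lead only to a square-root bound on the rounds. The next lemma avoids this loss. Call an arc $\alpha$ \emph{deep} if $v^\sigma_\alpha(y^k)>\zeta^\sigma_u(y^k)+\eta$ for some $k\le T$, some $\sigma\in\Sigma$ and one of its ends $u$.

\begin{lemma}\label{lem:deep}
The number of deep arcs is at most $8T^2\rho^2mn/\eta^2=\Ot(\rho mn)$.
\end{lemma}
\begin{proof}
Let $x^k$ be the vector of all the numbers $(v^\sigma_\alpha(y^k)-\zeta^\sigma_u(y^k))_+$, indexed by $\sigma\in\Sigma$, $u\in V$ and $\alpha\in E(u)$. Then $x^0=0$.

Fix $k<T$ and put $t=t_{k+1}$. By \eqref{eq:exact}, the choice of $t$, and \eqref{eq:newvalue}, the values of $\Psi_E(t,\cdot)$ at $w^k$ and $w^{k+1}$ are within $\rho$ of its minimum over $\cF_E$. The average of these two values thus exceeds the value at the midpoint by at most $\rho$. We bound this excess from below by applying Lemma~\ref{lem:huber}(iii) to each Huber term and convexity to the other terms. Since $\omega_u/\lambda_u=1/(\rho mn)$ for every node, we get
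\[
\|x^{k+1}-x^k\|^2\le8\rho^2mn.
\]
Entrywise, $0\le\max_kx^k\le\sum_{k<T}|x^{k+1}-x^k|$. The triangle inequality gives $\|\max_kx^k\|^2\le8T^2\rho^2mn$. Each deep arc contributes at least $\eta^2$ to the left side.
\end{proof}

Pricing also returns arcs that come close to being active but never become deep. The random shifts $\xi$ keep their number under control, even though the iterates depend on $\xi$.

\begin{lemma}\label{lem:random}
With probability at least $1-2\exp(-m-n)$, the final set $H$ satisfies
\[
|H|\le100\cdot(\text{number of deep arcs})+\Ot\big((m+n)T_0\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We are now in a position to state the main results.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} makes $\Ot(\rho^{-1/2})$ pricing calls and outputs $y^{\rm out}\in Y$ and $H\subseteq E$ such that $z_\alpha(y^{\rm out})\ge-\eps/2$ for all $\alpha\in E$ and
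\begin{equation}\label{eq:output}
\max\{\ip{d}{y}\mid y\in Y,\ z_\alpha(y)\ge0\text{ for all }\alpha\in H\}\le\ip{d}{y^{\rm out}}+\eps/2.
\end{equation}
With probability at least $1-2\exp(-m-n)$, the total number of entries returned is
\[
|H|=\Ot\big(\rho mn+(m+n)\rho^{-1/2}\big).
\]
On this event, if $m+n\le s\le mn$ and $\rho=(s/(mn))^{2/3}$, the calls take $\Ot((mn/s)^{1/3})$ rounds with budget $s$.
\end{theorem}
\begin{proof}
The number of calls is at most $(T_0+1)(R^4+1)$, by Lemmas~\ref{lem:pricing} and~\ref{lem:iterations}. The last iterate lies in $\cF_E$, so $z_\alpha(y^{\rm out})\ge-\sigma_{\min}\ln(1+2\beta)\ge-\eps/2$.

Every $y$ that is feasible on the left side of \eqref{eq:output} gives a point of $\cF_H$ if each $Q^\sigma$ is taken to be the matrix of all ones. Thus \eqref{eq:output} follows from the stopping rule and \eqref{eq:objective} with $t=\bar t$.

The bound on $|H|$ combines Lemmas~\ref{lem:deep} and~\ref{lem:random}. For the stated $\rho$, both $\rho^{-1/2}$ and $\rho mn/s$ equal $(mn/s)^{1/3}$, and $(m+n)/s\le1$. The last claim now follows from \eqref{eq:calls}.
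\end{proof}

\begin{theorem}\label{thm:ot}
Let $C\in[0,1]^{m\times n}$, let $a$ and $b$ be probability vectors, and let $m+n\le s\le mn$. There is a randomized method that accesses $C$ only through pricing rounds with budget $s$, and outputs a vertex $\widehat X$ of the feasible set of \eqref{eq:P} and a feasible point $\hat y$ of \eqref{eq:D} with
\[
\ip{C}{\widehat X}-\ip{d}{\hat y}\le\eps.
\]
With probability at least $1-2\exp(-m-n)$, it uses $\Ot((mn/s)^{1/3})$ rounds. If $MC$, $Ma$ and $Mb$ are integral for a positive integer $M$, and $\eps=1/(2M^2)$, then $\widehat X$ is optimal.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:general} with $Y=[-2,2]^{m+n}$. The point $\hat y:=y^{\rm out}-\frac\eps2(0;e_n)$ is feasible for \eqref{eq:D}, and $\ip{d}{\hat y}=\ip{d}{y^{\rm out}}-\eps/2$. Let $\overline C$ agree with $C$ on $H$ and equal $1$ elsewhere. This matrix is known to the method, and $\overline C\ge C$. Let $\widehat X$ be an optimal vertex for the cost $\overline C$.

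The dual problem for $\overline C$ has an optimal solution in $Y$. Indeed, take any optimal pair and replace $f_i$ by $\min_j(\overline C_{ij}-g_j)$. The entries of $f$ then differ by at most $1$. Shift $f$ and $g$ by opposite constants so that $f\in[0,1]^m$, and replace $g_j$ by $\min_i(\overline C_{ij}-f_i)\in[-1,1]$. This solution is feasible on the left side of \eqref{eq:output}. Strong duality therefore gives
\[
\ip{C}{\widehat X}\le\ip{\overline C}{\widehat X}\le\ip{d}{y^{\rm out}}+\eps/2=\ip{d}{\hat y}+\eps.
\]
For the last claim, total unimodularity shows that the cost of every vertex is an integer multiple of $M^{-2}$.
\end{proof}

\begin{corollary}\label{cor:matching}
Suppose that the edges of a bipartite graph on $n+n$ vertices are partitioned between two parties, and have nonnegative integer weights bounded by a known $M=n^{O(1)}$. Using shared randomness, the parties can find a maximum-weight matching in $\Ot(n^{1/3})$ rounds of $O(n\log n)$ bits each, with probability at least $1-2\exp(-2n)$.
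\end{corollary}
\begin{proof}
Use uniform marginals. Give an edge of weight $c$ the cost $1-c/M$, and give a non-edge the cost $1$. Both parties run the method of Theorem~\ref{thm:ot} with $s=2n$, with the same $\xi$ and the same rule for breaking ties.

To answer a call, each party announces its edges with $C_{ij}<W_{ij}$, at most $2n$ of them per round. When both have finished, every other pair with $W_{ij}>1$ is known to be a non-edge, so the full answer to the call is known. The count \eqref{eq:calls} still applies. The data have common denominator $nM$, so we obtain an optimal assignment. Deleting its non-edges leaves a maximum-weight matching.
\end{proof}

\section{Extension to the Wasserstein Barycenter Problem}\label{sec:wb}

The analysis above uses the network structure only for the unknown constraints. The known set $Y$ needs no such structure, and this allows us to treat barycenters.

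\subsection{Problem statement}

Let $a^{(1)},\dots,a^{(N)}\in\R^n$ be probability vectors. Let $D^{(1)},\dots,D^{(N)}\in[0,1]^{m\times n}$ be cost matrices, which include the barycentric weights. The WB problem with $m$ fixed support points is
\begin{equation}\label{eq:wb}
\min_{\mu\ge0,\ \Pi^{(r)}\ge0}\ \sum_{r=1}^N\ip{D^{(r)}}{\Pi^{(r)}}\quad\text{s.t.}\quad\Pi^{(r)}e_n=\mu,\quad(\Pi^{(r)})^Te_m=a^{(r)},\quad r=1,\dots,N.
\end{equation}
Its dual is
\begin{equation}\label{eq:wbdual}
\max\ \sum_{r=1}^N\ip{a^{(r)}}{g^{(r)}}\quad\text{s.t.}\quad\sum_{r=1}^Nf^{(r)}\ge0,\qquad f^{(r)}_i+g^{(r)}_j\le D^{(r)}_{ij}\quad\text{for all }r,i,j.
\end{equation}
A pricing round now submits thresholds for all $N$ matrices, and the budget applies to the total number of entries returned.

\subsection{The number of pricing rounds}

\begin{theorem}\label{thm:wb}
There is a randomized method that accesses the cost matrices only through pricing rounds with budget $N(m+n)$, and outputs feasible solutions of \eqref{eq:wb} and \eqref{eq:wbdual} with duality gap at most $\eps$. With probability at least $1-2\exp(-N(m+n))$, the number of rounds is at most
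\[
\big(N\min\{m,n\}\big)^{1/3}\,\ln^{O(1)}\big(N(m+n)/\eps\big).
\]
\end{theorem}
\begin{proof}
Let $C$ be the $Nm\times Nn$ matrix with diagonal blocks $D^{(r)}$ and all other entries equal to $4$. The method can price the latter entries by itself. Stack the vectors $f^{(r)}$ and then the vectors $g^{(r)}$ into $y$, and put
\[
d=\tfrac1N\big(0;a^{(1)};\dots;a^{(N)}\big),\qquad Y=\Big\{y\in[-2,2]^{N(m+n)}\ \Big|\ \sum_rf^{(r)}\ge0\Big\}.
\]
Assumption~\ref{ass} holds, and the constraints outside the diagonal blocks are satisfied throughout $Y$. Apply Theorem~\ref{thm:general} with tolerance $\eps/N$ and $s=N(m+n)$. Since $N^2mn/s\le N\min\{m,n\}$, the number of rounds is as claimed.

Subtracting $\eps/(2N)$ from every entry of every $g^{(r)}$ in $y^{\rm out}$ gives a feasible point of \eqref{eq:wbdual} with value $N\ip{d}{y^{\rm out}}-\eps/2$. For the primal solution, replace the unknown entries of the matrices $D^{(r)}$ by $1$, and solve \eqref{eq:wb} with these modified costs.

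We claim that the modified dual has an optimal solution in $Y$. Start with any optimal solution. As in the proof of Theorem~\ref{thm:ot}, raise each $f^{(r)}$ as far as feasibility allows, so that its entries differ by at most $1$. Next add a constant $c_r$ to $f^{(r)}$ and subtract it from $g^{(r)}$. Choose the constants so that $\min_i\sum_rf^{(r)}_i$ becomes zero and all the $f^{(r)}$ have the same minimum $c$. Then $\sum_rc_r\le0$, so the objective does not decrease. Moreover $Nc\le0\le N(c+1)$, and hence $f^{(r)}\in[-1,1]^m$. Raising each $g^{(r)}$ as far as feasibility allows puts it in $[-1,2]^n$. This proves the claim.

By \eqref{eq:output}, the modified optimal value is at most $N\ip{d}{y^{\rm out}}+\eps/2$. The true cost of our primal solution is no larger, so the duality gap is at most $\eps$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the sparse access to the cost matrix provided by the Huber function is enough to solve OT problems to high accuracy in $\Ot(\min\{m,n\}^{1/3})$ rounds of $m+n$ entries, with high probability. A corresponding bound holds for WB problems with fixed supports. The square-root iteration bound of IPMs is therefore not a limit on the number of pricing rounds.

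Several questions remain. We do not know whether the exponent $1/3$ is optimal. The logarithmic factors are large and the master problem is expensive, so Algorithm~\ref{alg} is not proposed as a practical solver, and we have not tested it numerically. It would be valuable to obtain the same number of rounds with a master problem that can be handled by sparse Laplacian solves, as in \cite{HLT}. We also do not know whether the bound can be reached while storing only $\Ot(m+n)$ numbers.

\appendix
\section{Proofs}\label{app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:random}]
Repeat the last iterate if necessary, so that $w^k$ is defined for $k=0,\dots,T_0$. Define $\psi\in\R^E$ by
\begin{equation}\label{eq:psi}
\psi_{ij}:=\max_{k,\sigma}\Big[\exp(-z_{ij}(y^k)/\sigma)-2\beta-\min\{Q^{k,\sigma}_{ij},\zeta^\sigma_i(y^k),\zeta^\sigma_j(y^k)\}\Big].
\end{equation}
The final set $H$ is exactly $\{\alpha\mid\psi_\alpha+\eta\xi_\alpha>-\eta\}$. Since $v^\sigma_{ij}(y^k)\le Q^{k,\sigma}_{ij}$ always holds, every arc with $\psi_\alpha+\eta\xi_\alpha>\eta$ is deep. We compare the two sets uniformly over all possible trajectories.

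\emph{Step 1: a finite family of approximations.} We construct a set $\mathcal N\subset\R^E$ that does not depend on $\xi$, satisfies $\ln|\mathcal N|=\Ot((m+n)T_0)$, and contains a vector within distance $\eta$ of $\psi$ in the maximum norm.

Round each $y^k$ to a fixed grid in $[-2,2]^{m+n}$ with mesh at most $\eta\sigma_{\min}/16$. The exponentials in \eqref{eq:psi} are at most $2$, so they change by at most $2(\exp(\eta/8)-1)\le\eta/2$. Separately, round each level to a fixed grid in $[0,1]$ with mesh $\eta/2$.

For a matrix $Q\in\cQ$ we use random hyperplanes, as in \cite{Charikar}. Write $Q$ as the Gram matrix of unit vectors $\chi_u$. A uniformly random hyperplane through the origin separates $\chi_u$ and $\chi_{u'}$ with probability $\arccos(Q_{uu'})/\pi$. Take $q=\lceil100\eta^{-2}\ln(m+n)\rceil$ independent hyperplanes, and let $F_{uu'}$ be the fraction that separate this pair. By Hoeffding's inequality, $F_{uu'}$ differs from its mean by more than $\eta/(2\pi)$ with probability at most
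\[
2\exp\big(-q\eta^2/(2\pi^2)\big)\le2(m+n)^{-5}.
\]
A union bound over the pairs shows that some choice of hyperplanes gives $|\cos(\pi F_{uu'})-Q_{uu'}|\le\eta/2$ for all $u,u'$. The matrix $F$ is determined by $q$ bits per node. Hence a fixed family of at most $2^{q(m+n)}$ matrices approximates every $Q\in\cQ$ entrywise to within $\eta/2$.

Let $\mathcal N$ consist of the vectors obtained from \eqref{eq:psi} by substituting arbitrary grid points, grid levels and matrices of this family. Each $k$ requires $\Ot(m+n)$ bits of description, so $\mathcal N$ has the stated properties.

\emph{Step 2: a fixed vector.} Suppose first that the $\xi_\alpha$ are independent standard exponential variables, without conditioning. Fix $\hat\psi\in\mathcal N$. Let $A_\alpha$ and $B_\alpha$ be the indicators of the events
\[
\hat\psi_\alpha+\eta\xi_\alpha>-2\eta\qquad\text{and}\qquad\hat\psi_\alpha+\eta\xi_\alpha>2\eta,
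\]
respectively. Then $B_\alpha\le A_\alpha$. For every real $x$ we have $\Pr(\xi_\alpha>x+4)\ge\exp(-4)\Pr(\xi_\alpha>x)$, so $\mathbb EB_\alpha\ge\exp(-4)\,\mathbb EA_\alpha$. Consequently,
\[
\mathbb E\exp\Big(\frac{A_\alpha}{100}-B_\alpha\Big)\le1+\big(\exp(0.01)-1\big)\mathbb EA_\alpha-\big(1-\exp(-1)\big)\mathbb EB_\alpha\le1,
\]
because $\exp(0.01)-1<0.011<(1-\exp(-1))\exp(-4)$. By independence, Markov's inequality and a union bound, with probability at least $1-\exp(-m-n)$ every $\hat\psi\in\mathcal N$ satisfies
\begin{equation}\label{eq:uniform}
\sum_\alpha A_\alpha\le100\Big(\sum_\alpha B_\alpha+\ln|\mathcal N|+m+n\Big).
\end{equation}
The event that all $\xi_\alpha\le R$ has probability at least $1-mn\exp(-R)\ge1/2$. Conditioning on it at most doubles the failure probability.

\emph{Step 3: conclusion.} Choose $\hat\psi\in\mathcal N$ within $\eta$ of $\psi$. Every arc of $H$ then has $A_\alpha=1$, and every arc with $B_\alpha=1$ is deep. The lemma follows from \eqref{eq:uniform}.
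\end{proof}

\end{document}
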